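# Exact Recovery of Sparse Images of Bounded Contrast by Superiorized EM Algorithms and Its Application in Few-View SPECT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Superiorization inserts summable perturbations between the steps of the expectation maximization (EM) algorithm, and is usually regarded as a heuristic substitute for constrained optimization. In this paper, we prove that it can solve the constrained problem exactly. We consider images with values in a known interval $[l,u]$, $l>0$, clip the iterates to this interval, and put $\kappa=u/l$. We first treat the total variation. Suppose that the image has at most $s$ nonzero gradients, the data are exact, and the system matrix has a width property of order $5000\kappa^2s$. Then the superiorized EM algorithm, with geometric step lengths of ratio close enough to 1, converges linearly to the true image from every initial image in the interval. The recovery is stable under noise and approximate sparsity, and the exponent of $\kappa$ cannot be lowered for general matrices. Secondly, we obtain the same recovery, with $\kappa^4$ in place of $\kappa^2$, for an intensity-weighted form of Haar soft thresholding. Furthermore, we prove the width property for SPECT with equally spaced views over $180^\circ$, any known smooth attenuation map, and detector bins no wider than a fixed fraction of a pixel. Hence $O(\kappa^2s\ln n)$ views suffice for the total variation algorithm to recover an $n\times n$ image.

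## 1 Introduction

Single-photon emission computed tomography (SPECT) estimates the distribution $f$ of a radioactive tracer from the photons that leave the body. The measurements are modeled by the attenuated Radon transform

$$
\mathcal R_\varphi f(r)=\int_{\xi\cdot\theta=r}f(\xi)\,w(\xi,\varphi)\,d\xi,\qquad w(\xi,\varphi)=\exp\Big(-\int_0^\infty\mu(\xi+v\theta^\perp)\,dv\Big), \tag{1}
$$

where $\mu$ is the attenuation map, $\theta=(\cos\varphi,\sin\varphi)$ and $\theta^\perp=(-\sin\varphi,\cos\varphi)$. With complete data, (1) can be inverted explicitly [1, 2]. With finitely many views one solves a nonnegative linear system

$$
Ax=b,\qquad A=(a_{ij})\in\mathbb R^{M\times N}. \tag{2}
$$

The standard method for (2) is the EM algorithm [3, 4], which converges to a minimizer of the Kullback–Leibler (K-L) distance $I(b,Ax)$. If there are few views, the minimizer need not be unique, and the limit depends on the initial image. One would then like to solve

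$$
\min_{x\in E}\phi(x),\qquad E=\operatorname*{argmin}_{x\ge0}I(b,Ax), \tag{3}
$$

where $\phi$ is the total variation (TV) or the $l^1$-norm of the wavelet coefficients. Superiorization [5, 6] is an inexpensive substitute for (3). It keeps the basic algorithm and inserts summable perturbations that are meant to reduce $\phi$.

Luo and Zhou [7] superiorized the EM algorithm for SPECT by TV subgradient steps and by wavelet thresholding. In their experiments the better variants were hardly affected by the initial image. They suggested stopping when the step length falls below a threshold tied to the noise. They also left open whether the superiorized limit has an objective value at most that of the classic EM limit.

Later convergence results for perturbed scaled gradient and incremental methods [8, 9] concern convergence to some solution of the basic problem. They do not identify the solution when there are many. The comparison of the two limits is now called the guarantee problem of superiorization. Censor and Levy [10] studied it by concentration of measure, and Barshad et al. [11] gave a condition under which the guarantee fails.

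Compressed sensing gives much stronger statements for other methods. TV minimization recovers images with sparse gradient from suitable measurements [12], and the Landweber iteration with decreasing thresholds recovers sparse vectors under a coherence condition [13]. For the unattenuated Radon transform, Alberti et al. [14] proved that convex minimization needs a number of random views proportional to the wavelet sparsity, up to logarithms. These arguments are Euclidean. The EM step decreases a K-L distance to the solutions, which a Euclidean descent step for $\phi$ may increase, so the arguments do not carry over.

In this paper, we show that superiorized EM algorithms nevertheless recover sparse images exactly. We assume that the pixel values lie in a known interval $[l,u]$ with $l>0$, and we call $\kappa=u/l$ the contrast. Our algorithms differ from those of [7] in three ways: the iterates are clipped to $[l,u]$, the perturbations are divided by the pixel sensitivities, and the step lengths are prescribed and decay slowly.

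In section 2 we give conditions on the perturbations under which the iteration converges to a given image. In section 3 we verify them for every nonnegative matrix with a width property of order $5000\kappa^2s$ for TV, or $5000\kappa^4s$ for a weighted Haar thresholding, where $s$ is the sparsity. For exact data the limit is the unique solution of (3), so the guarantee holds in this setting. For noisy data we justify a stopping rule of the kind proposed in [7]. We also show that the factor $\kappa^2$ is necessary for general matrices.

In section 4 we prove that the SPECT matrix with $m$ equally spaced views over $180^\circ$, smooth attenuation and sufficiently narrow bins has the width property of order $cm/\ln n$ on an $n\times n$ grid. To our knowledge, this is the first bound on the number of views for sparse recovery with nonuniform attenuation, for any reconstruction method. Conclusions and limitations are given in section 5.

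## 2 Recovery Property of the Perturbed EM Iteration

We begin with the notation. Products and quotients of vectors are taken componentwise, and $\|\cdot\|$ is the Euclidean norm. We assume that $b>0$ and that $A\ge0$ has no zero row or column. Put $H_j=\sum_ia_{ij}$ and $W_i=\sum_ja_{ij}$. After scaling $A$ and $b$ together, we have $\eta\le H_j\le1$ for some $\eta>0$. On the data we use the norm $\|q\|_*^2=\sum_iq_i^2/W_i$. The Cauchy–Schwarz inequality gives

$$
\|Ah\|_*^2\le\sum_jH_jh_j^2. \tag{4}
$$

For positive numbers, let $I(z,x)=z\ln(z/x)-z+x=\int_x^z(z-r)\,dr/r$. Then

$$
\frac{(z-x)^2}{2\max(z,x)}\le I(z,x)\le\frac{(z-x)^2}{2\min(z,x)}. \tag{5}
$$

For vectors, $I$ is the sum over the components. We also write $D_z(x)=\sum_jH_jI(z_j,x_j)$. The EM operator is

$$
P_j(x)=x_jf_j(x),\qquad f_j(x)=\frac1{H_j}\sum_i\frac{a_{ij}b_i}{(Ax)_i}.
$$

Let $\mathcal B=[l,u]^N$, and let $\operatorname{clip}$ be the componentwise projection onto $\mathcal B$. Given $x^0\in\mathcal B$, directions $g^k$ and step lengths $\beta_k>0$, we study the iteration

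$$
y^k=\operatorname{clip}(x^k-\beta_kg^k/H),\qquad x^{k+1}=\operatorname{clip}(P(y^k)). \tag{6}
$$

Throughout, $G=4\kappa\sqrt{N/\eta}$. We first collect the estimates for a single step. The first one is a known property of the EM operator; compare [15].

**Lemma 2.1.** *Let $z\in\mathcal B$ and $\|g^k\|_\infty\le4\kappa$. Then the following propositions hold.*

1. *$D_z(P(y))\le D_z(y)-I(Az,Ay)+I(Az,b)$ for every $y>0$.*
2. *$\|A(x^k-y^k)\|_*\le G\beta_k$, and*

$$
D_z(x^{k+1})\le D_z(x^k)-\beta_k\Big\langle g^k,\frac{x^k-z}{x^k}\Big\rangle+\frac{uG^2}{2l^2}\beta_k^2-\frac{\|A(y^k-z)\|_*^2}{2u}+I(Az,b). \tag{7}
$$

**Proof.** We have $\sum_jH_jP_j(y)=\sum_ib_i$ and $\sum_jH_jy_j=\sum_i(Ay)_i$. By Jensen's inequality, $H_j\ln f_j(y)\ge\sum_ia_{ij}\ln(b_i/(Ay)_i)$. Hence

$$
D_z(P(y))-D_z(y)\le-\sum_i(Az)_i\ln\frac{b_i}{(Ay)_i}+\sum_i\big(b_i-(Ay)_i\big),
$$

which is proposition 1.

Since $|x_j^k-y_j^k|\le\beta_k|g_j^k|/H_j$, the first bound in proposition 2 follows from (4). Next, extend $r\mapsto I(z_j,r)$ from $[l,u]$ to $\mathbb R$ by its tangent lines. Its derivative is $(r-z_j)/r$ on $[l,u]$ and is $u/l^2$-Lipschitz on $\mathbb R$. Clipping does not increase this function, because it is convex and its minimum is at $z_j\in[l,u]$. Taylor's formula therefore gives

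$$
D_z(y^k)\le D_z(x^k)-\beta_k\langle g^k,(x^k-z)/x^k\rangle+\frac{uG^2}{2l^2}\beta_k^2.
$$

For the same reason, $D_z(x^{k+1})\le D_z(P(y^k))$. Finally, $(Az)_i$ and $(Ay^k)_i$ are at most $uW_i$, so (5) gives $I(Az,Ay^k)\ge\|A(y^k-z)\|_*^2/(2u)$. With proposition 1, this proves (7). $\square$

Given numbers $1\le s\le N$, $\tau\ge0$, $\varepsilon\ge0$ and $\beta_0>0$, define

$$
\begin{gathered}
a=\frac{\sqrt s}{\kappa},\qquad B=\sqrt{2\kappa}\,(8\sqrt s\,\tau+G),\qquad R=\max\Big\{\frac{2B^2}{a},\frac{u\sqrt N}{\beta_0}\Big\},\\
\gamma_0=1-\frac a{2R},\qquad \beta_*=\frac{\sqrt{2l\varepsilon}}{B}.
\end{gathered} \tag{8}
$$

Since $B\ge a$, we have $R\ge2a$ and $0<\gamma_0<1$.

**Theorem 2.2.** *Let $x^*\in\mathcal B$, $I(Ax^*,b)\le\varepsilon$ and $\sigma\ge0$. Let $\{x^k\}$ be generated by (6) from any $x^0\in\mathcal B$, and put $h^k=x^k-x^*$. Suppose that the following conditions hold for all $k$.*

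1. *Boundedness: $\|g^k\|_\infty\le4\kappa$.*
2. *Slow decay: $\gamma_0\beta_k\le\beta_{k+1}\le\beta_k$.*
3. *Sharpness:*

$$
\Big\langle g^k,\frac{h^k}{x^k}\Big\rangle\ge\frac{\sqrt s}{u}\|h^k\|-\frac{8\sqrt s\,\tau}{l}\|Ah^k\|_*-\frac{3\sigma}{l}-\frac{N\beta_k}{u}. \tag{9}
$$

*Then the following propositions hold.*

1. *If $\beta_i\ge\beta_*$ for all $i<k$, then*

$$
\|x^k-x^*\|\le\sqrt{\frac\kappa\eta}\,\Big(\frac{6\kappa\sigma}{\sqrt s}+R\beta_k\Big). \tag{10}
$$

2. *If $\sigma=\varepsilon=0$ and $\beta_k=\beta_0\gamma^k$ with $\gamma_0\le\gamma<1$, then $x^k\to x^*$ linearly. Moreover, the points $\tilde x^0=x^0$, $\tilde x^{k+1}=P(y^k)$ converge to $x^*$ and satisfy $\tilde x^{k+1}=P(\tilde x^k+\beta_kv^k)$ with a bounded sequence $\{v^k\}$.*

We comment on the conditions before the proof. Geometric step lengths under a sharpness condition are classical for subgradient methods [16]. The feature of (9) is that the direction is paired with the relative error $h^k/x^k$, as the K-L distance requires. For this reason, (9) does not follow from the convexity of an objective function. Proposition 2 says that the scheme, clipping included, is the classic EM iteration with summable perturbations.

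**Proof of proposition 1.** Put $d_k=\sqrt{2lD_{x^*}(x^k)}$. By (5),

$$
d_k\le\|h^k\|\le\sqrt{\kappa/\eta}\;d_k. \tag{11}
$$

Write $\beta=\beta_k$ and $\rho=\|A(y^k-x^*)\|_*$, so that $\|Ah^k\|_*\le\rho+G\beta$. Maximizing over $\rho$ and using $l\le u$, we obtain

$$
\frac{8\sqrt s\,\tau\beta}{l}(\rho+G\beta)-\frac{\rho^2}{2u}+\frac{uG^2}{2l^2}\beta^2\le\frac{u}{2l^2}(8\sqrt s\,\tau+G)^2\beta^2.
$$

Insert (9) into (7) with $z=x^*$, and multiply by $2l$. Since $2N/\kappa\le B^2/2$, this gives

$$
d_{k+1}^2\le d_k^2-2a\beta d_k+6\sigma\beta+B^2\beta^2+2l\varepsilon.
$$

Let $e_k=6\sigma/a+R\beta_k$. If $\beta\ge\beta_*$, then $B^2\beta^2+2l\varepsilon\le aR\beta^2$, and hence

$$
d_{k+1}^2\le d_k^2-2a\beta d_k+a\beta e_k. \tag{12}
$$

We show by induction that $d_k\le e_k$. First, $d_0\le u\sqrt N\le e_0$. The right side of (12) is convex in $d_k$, and $e_k\ge2a\beta$, so its maximum on $[0,e_k]$ is attained at $e_k$. Thus

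$$
d_{k+1}^2\le e_k^2-a\beta e_k\le(e_k-a\beta/2)^2.
$$

Finally, $e_k-a\beta/2=6\sigma/a+R\gamma_0\beta_k\le e_{k+1}$. Together with (11), this proves (10).

**Proof of proposition 2.** Here $\beta_*=0$, so $x^k-x^*$ and $y^k-x^*$ are $O(\beta_k)$. The operator $P$ is Lipschitz on $\mathcal B$, and $P(x^*)=x^*$ because $b=Ax^*$. Hence $\tilde x^k-x^*=O(\beta_k)$, and $v^k=(y^k-\tilde x^k)/\beta_k$ is bounded. $\square$

**Remark 2.3.** If the iteration is stopped at the first $k$ with $\beta_k<\beta_*$, then (10) bounds the error by

$$
\sqrt{\kappa/\eta}\,\big(6\kappa\sigma/\sqrt s+R\sqrt{2l\varepsilon}/B\big).
$$

So a stopping threshold proportional to $\sqrt\varepsilon$ gives a noise error of order $\sqrt\varepsilon$.

## 3 Superiorization of the EM Algorithm

From now on, images are $n\times n$ arrays and $N=n^2$. We describe the directions $g^k$ for two objective functions.

**Total variation.** Let $\nabla_jx\in\mathbb R^2$ consist of the two forward differences at pixel $j$, where a difference across the border of the image is zero. The stencil of $j$ is the set of at most three pixels involved. We take

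$$
\phi(x)=TV(x)=\sum_j|\nabla_jx|,\qquad g^k\in\partial TV(x^k). \tag{13}
$$

Let $\sigma_s(x)$ be the sum of all but the $s$ largest numbers $|\nabla_jx|$.

**Haar thresholding.** Let $n$ be a power of 2. Each dyadic square $Q$ with $|Q|\ge4$ pixels carries three orthonormal Haar wavelets $\psi_{Q,i}$, with values $\pm|Q|^{-1/2}$ on the four quarters of $Q$. Put $\alpha_{Q,i}(x)=\langle x,\psi_{Q,i}\rangle$. Let $x_Q$ be the function on $Q$ that equals, on each quarter, the mean of $x$ over that quarter. With $\operatorname{sat}(r)=\max(-1,\min(1,r))$, we take

$$
\phi(x)=\sum_{Q,i}|\alpha_{Q,i}(x)|,\qquad g^k=\sum_Q\frac{x^k}{x_Q^k}\,p_Q,\qquad p_Q=\sum_i\operatorname{sat}\Big(\frac{\alpha_{Q,i}(x^k)}{\beta_k}\Big)\psi_{Q,i}. \tag{14}
$$

In this case, $\sigma_s(x)$ is the sum of all but the $s$ largest numbers $|\alpha_{Q,i}(x)|$.

Without the factors $x^k/x_Q^k$, the image $x^k-\beta_kg^k$ would be the ordinary soft thresholding of $x^k$. The factors distribute the change within each quarter in proportion to the current intensity, in the spirit of the multiscale Poisson models of [17].

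> **Algorithm 1** (superiorized EM algorithm with clipping)
>
> Initialization: $x^0\in\mathcal B$ and step lengths $\{\beta_k\}$.
>
> For $k=0,1,2,\dots$, while $\beta_k\ge\beta_*$:
>
> 1. Compute $g^k$ by (13) or (14).
> 2. Set $y^k=\operatorname{clip}(x^k-\beta_kg^k/H)$.
> 3. Set $x^{k+1}=\operatorname{clip}(P(y^k))$.

We say that $A$ has the *width property of order $t$*, with constant $\tau$, if

$$
\|h\|\le\frac{TV(h)}{\sqrt t}+\tau\|Ah\|_*\qquad\text{for all }h\in\mathbb R^N. \tag{15}
$$

Inequalities of this type are standard conditions for recovery by convex minimization [18, 12]. We impose no bound on $\tau$, so $A$ may be badly conditioned.

**Theorem 3.1.** *Let $s$ be an integer with $1\le s\le N$. Suppose that $A$ satisfies (15), with*

$$
t\ge5000\,\kappa^2s\ \text{ in case (13)},\qquad t\ge5000\,\kappa^4s\ \text{ in case (14)}.
$$

*Let $x^*\in\mathcal B$, $I(Ax^*,b)\le\varepsilon$ and $\beta_0>0$. With the constants (8), suppose that $\gamma_0\beta_k\le\beta_{k+1}\le\beta_k$. Then the following propositions hold for algorithm 1 and every $x^0\in\mathcal B$.*

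1. *All computed iterates satisfy (10) with $\sigma=\sigma_s(x^*)$.*
2. *If $\sigma_s(x^*)=\varepsilon=0$ and $\beta_k\to0$, then $x^k\to x^*$. For geometric step lengths, the convergence is linear and the perturbations are summable.*
3. *If $\sigma_s(x^*)=\varepsilon=0$, then $x^*$ is the unique solution of (3). In particular, $\phi(x^*)<\phi(\hat x)$ for every limit $\hat x\ne x^*$ of the classic EM algorithm with a positive initial image.*

The main task is to verify (9). For a subgradient, convexity controls $\langle g,h\rangle$ but not $\langle g,h/x\rangle$. However, wherever $x^*$ is constant, $h/x=1-x^*/x$ is an increasing function of $x$, and both of our directions pair positively with increasing functions of $x$. This order property is familiar from completely accretive operators [19]. In the next two lemmas we assume the hypotheses of theorem 3.1, drop the index $k$, and write $\sigma=\sigma_s(x^*)$.

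**Lemma 3.2.** *The direction (13) satisfies $\|g\|_\infty\le4$ and (9), even without the term $N\beta/u$.*

**Proof.** There are vectors $p_j\in\mathbb R^2$ with $|p_j|\le1$, and with $p_j=\nabla_jx/|\nabla_jx|$ whenever $\nabla_jx\ne0$, such that $\langle g,z\rangle=\sum_jp_j\cdot\nabla_jz$ for all $z$. Hence $\|g\|_\infty\le4$. We may assume that $h\ne0$.

Let $S$ index the $s$ largest gradients of $x^*$. Since $\sum_j|\nabla_jz|^2\le8\|z\|^2$, we have

$$
\sum_{j\in S}|\nabla_jz|\le\sqrt{8s}\,\|z\|\qquad\text{for all }z. \tag{16}
$$

*Step 1: the terms in $S$.* Put $L=\sum_{j\in S}|\nabla_j(h/x)|$. By (16), and since $0<x^*/x\le\kappa$,

$$
L\le3\min\{\sqrt s\,\|h\|/l,\ \kappa s\}. \tag{17}
$$

*Step 2: the other terms.* Let $X_j$, $Y_j$ and $\bar h_j$ be the maxima of $x^*$, $x$ and $|h|$ on the stencil of $j$. On this stencil, write

$$
\frac hx=1-\frac{X_j}{x}+\frac{X_j-x^*}{x}.
$$

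Each component of $\nabla_j(-X_j/x)$ is the corresponding component of $\nabla_jx$ multiplied by a number at least $X_j/Y_j^2$. The last term takes values in $[0,\sqrt2\,|\nabla_jx^*|/l]$. Therefore

$$
p_j\cdot\nabla_j(h/x)\ge\Gamma_j-2|\nabla_jx^*|/l,\qquad \Gamma_j=X_j|\nabla_jx|/Y_j^2.
$$

With $\Gamma=\sum_{j\notin S}\Gamma_j\ge0$, we obtain

$$
\langle g,h/x\rangle\ge\Gamma-L-2\sigma/l. \tag{18}
$$

Suppose first that $\|h\|\le2\tau\|Ah\|_*$. Then $L+\sqrt s\,\|h\|/u\le4\sqrt s\,\|h\|/l\le8\sqrt s\,\tau\|Ah\|_*/l$, and (18) gives the assertion. In the remaining case, (15) gives $TV(h)\ge\sqrt t\,\|h\|/2$.

*Step 3: a lower bound for $\Gamma$.* The weight $X_j/Y_j^2$ can be very small where $\bar h_j$ is large, but such pixels carry little of the variation. Put $\lambda=72\|h\|/\sqrt t$. Since $|\nabla_jh|\le3\bar h_j$ and $\sum_j\bar h_j^2\le3\|h\|^2$,

$$
\sum_{\bar h_j>\lambda}|\nabla_jh|\le\frac{9\|h\|^2}{\lambda}=\frac{\sqrt t\,\|h\|}{8}.
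$$

By (16), the pixels in $S$ also contribute at most $\sqrt t\,\|h\|/8$ to $TV(h)$. For every other pixel, $\bar h_j\le\min(\lambda,u)$. Using $Y_j\le X_j+\bar h_j$, we get

$$
|\nabla_jx|\le\Gamma_j\Big(2X_j+\frac{2\bar h_j^2}{X_j}\Big)\le2u\Big(1+\frac{\min(\lambda,u)}{l}\Big)\Gamma_j.
$$

Summing $|\nabla_jh|\le|\nabla_jx|+|\nabla_jx^*|$ over these pixels yields

$$
\frac{\sqrt t\,\|h\|}{4}\le2u\Big(1+\frac{\min(\lambda,u)}{l}\Big)\Gamma',\qquad \Gamma'=\Gamma+\frac{\sigma}{2u}. \tag{19}
$$

We use (19) twice. Bounding the minimum by $\lambda$, and using $t\ge5000\kappa^2s$ and (17), we find

$$
\Gamma'\ge\min\Big\{\frac{\sqrt t\,\|h\|}{16u},\frac{t}{1152\kappa}\Big\}\ge4\min\Big\{\frac{\sqrt s\,\|h\|}{l},\kappa s\Big\}\ge\frac43L.
$$

Bounding the minimum by $u$, we find $\Gamma'\ge\sqrt t\,\|h\|/(16u\kappa)\ge4\sqrt s\,\|h\|/u$. Thus $\Gamma'-L\ge\Gamma'/4\ge\sqrt s\,\|h\|/u$. By (18), $\langle g,h/x\rangle\ge\sqrt s\,\|h\|/u-3\sigma/l$. $\square$

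**Lemma 3.3.** *The direction (14) satisfies $\|g\|_\infty\le3\kappa$ and (9).*

**Proof.** We have $x/x_Q\le\kappa$ and $|p_Q|\le3|Q|^{-1/2}$. Summing over the scales gives the first bound. Since $p_Q$ has mean zero and $p_Q/x_Q$ is constant on each quarter,

$$
\langle g,h/x\rangle=\sum_QT_Q,\qquad T_Q=\langle p_Q,h/x_Q\rangle=-\langle p_Q,x_Q^*/x_Q\rangle.
$$

Let $S$ be the set of at most $s$ squares that carry the $s$ largest coefficients of $x^*$.

*Step 1: the squares in $S$.* Dyadic squares are nested or disjoint, so

$$
\Big\|\sum_{Q\in S}|Q|^{-1/2}1_Q\Big\|^2\le\sum_{Q\in S}\Big(1+2\sum_{Q'\supsetneq Q}(|Q|/|Q'|)^{1/2}\Big)\le3s.
$$

Hence $\sum_{Q\in S}|T_Q|\le3\sqrt{3s}\,\|h\|/l$.

*Step 2: the other squares.* Any two quarters of $Q$ are distinguished by exactly two of its three wavelets. So the differences of $x_Q$ and of $p_Q$ between these quarters have the forms

$$
2|Q|^{-1/2}(\alpha+\alpha')\qquad\text{and}\qquad2|Q|^{-1/2}\big(\operatorname{sat}(\alpha/\beta)+\operatorname{sat}(\alpha'/\beta)\big),
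$$

where $\alpha,\alpha'$ are two coefficients of $x$, up to sign. Their product is nonnegative, because $\operatorname{sat}$ is odd and nondecreasing. By Chebyshev's sum inequality, $\langle p_Q,\Theta(x_Q)\rangle\ge0$ for every nondecreasing function $\Theta$.

Write $x_Q^*=c_Q+\sum_i\alpha_{Q,i}(x^*)\psi_{Q,i}$, where $c_Q\in[l,u]$. The function $\Theta(r)=-c_Q/r-lr/u^2$ is nondecreasing on $[l,u]$. Also, $\alpha\operatorname{sat}(\alpha/\beta)\ge|\alpha|-\beta$ and $\|p_Q\|\le\sqrt3$. It follows that

$$
T_Q\ge\frac l{u^2}\sum_i\big(|\alpha_{Q,i}(x)|-\beta\big)-\frac{\sqrt3}{l}\sum_i|\alpha_{Q,i}(x^*)|.
$$

*Step 3: summation.* We use $|\alpha_{Q,i}(x)|\ge|\alpha_{Q,i}(h)|-|\alpha_{Q,i}(x^*)|$. The squares in $S$ contribute at most $\sqrt{3s}\,\|h\|$ to $\phi(h)$. Thus

$$
\langle g,h/x\rangle\ge\frac l{u^2}\phi(h)-\frac{4\sqrt{3s}}{l}\|h\|-\frac{3\sigma}{l}-\frac{N\beta}{u}.
$$

Each Haar wavelet has total variation at most 8, so $TV(h)\le8\phi(h)$. By (15), $\phi(h)\ge8\kappa^2\sqrt s\,(\|h\|-\tau\|Ah\|_*)$. Since $8-4\sqrt3>1$, this proves (9). $\square$

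**Proof of theorem 3.1.** Propositions 1 and 2 follow from the two lemmas and theorem 2.2.

In proposition 3, $E=\{x\ge0:Ax=Ax^*\}$. Let $0\ne z\in\ker A$. For either objective, the at most $s$ terms that are nonzero at $x^*$ contribute at most $\sqrt{8s}\,\|z\|$ to $\phi(z)$. Moreover, $\phi(z)\ge\sqrt t\,\|z\|/8$. Hence

$$
\phi(x^*+z)-\phi(x^*)\ge\big(\sqrt t/8-2\sqrt{8s}\big)\|z\|>0.
$$

The classic EM limit belongs to $E$ by [4]. $\square$

**Remark 3.4.** In [7] the TV subgradient is normalized in the $l^\infty$-norm. For nonconstant $x$, we have $TV(x)=\langle g,x-x_1\mathbf 1\rangle\le\sqrt2N\|g\|_\infty TV(x)$, and hence $4/\|g\|_\infty\in[1,6N]$. So theorem 3.1 also holds for the direction $4g/\|g\|_\infty$, taken as zero at constant images. The condition on $t$ is unchanged, and $\tau$ and $\sigma$ are multiplied by $6N$ in (8) and (10).

Exact TV minimization needs no condition on the contrast. The next theorem shows that the superiorized EM algorithm does, and that the order $\kappa^2s$ is the right one.

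**Theorem 3.5.** *Let $\nu\ge2$ and $q\ge1$ be integers, and put $l=1$, $u=\kappa=12\nu$ and $s=15q$. For large $n$, there are a positive matrix $A$ with the width property of order $\kappa^2s/500$ and an image $x^*\in(l,u)^N$ with at most $s$ nonzero gradients, such that the following propositions hold for $b=Ax^*$.*

1. *$x^*$ is the unique solution of (3) with $\phi=TV$.*
2. *There is $c>0$ such that every sequence generated by (6) and (13), with $\beta_k\to0$ and $x^k\to x^*$, satisfies $\|x^k-x^*\|\ge c\sum_{i\ge k}\beta_i$ for all large $k$.*

In this example, (10) fails for all geometric step lengths with ratio close enough to 1. Also, no run with $\beta_k\to0$ and $\sum\beta_k=\infty$ converges to $x^*$. Therefore $\kappa^2$ cannot be replaced by $o(\kappa^2)$ in theorem 3.1.

**Proof.** Let $x^*=6\nu$, except on $q$ well separated interior $3\times3$ blocks. On each block, let $x^*=2$, with the value 3 at the center. A block produces at most $12+3$ nonzero gradients.

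Let $z=-1$ at the $q$ centers. Let $z=\pm1/\nu$ at $\nu^2q$ interior background pixels, well separated from each other and from the blocks, and let $z=0$ elsewhere. Since $\nu^2q-\nu q$ is even, the signs can be chosen so that $\sum_jz_j=0$.

A bump of height $v$ at one pixel of a flat region has variation $c_1|v|$, where $c_1=2+\sqrt2$. Hence $\|z\|^2=2q$ and $TV(z)=c_1(1+\nu)q$, so that $TV(z)^2/\|z\|^2\ge5\nu^2q\ge\kappa^2s/500$. The directional derivatives of $TV$ at $x^*$ are

$$
TV'(x^*;\pm z)=c_1(\nu\mp1)q>0,\qquad TV'(x^*;z/x^*)=c_1\Big(-\frac q3+\frac q6\Big)<-\frac q2. \tag{20}
$$

Let $\Pi$ be the orthogonal projection onto $\{\mathbf 1,z\}^\perp$, and put $A=(\mathbf 1\mathbf 1^{\mathsf T}+\Pi/2)/N$. This matrix is positive, has $H_j=1$, and has kernel $\mathbb Rz$. Every $h$ is a multiple of $z$ plus a vector of norm $O(\|Ah\|_*)$, so the width property holds for some $\tau$. The first relation in (20) proves proposition 1.

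For proposition 2, put $x'=x^*+z$. Then $x'\in\mathcal B$ and $Ax'=b$. Every cluster point of $\{g^k\}$ lies in $\partial TV(x^*)$. So the second relation in (20) gives

$$
\liminf_{k\to\infty}\langle g^k,(x^k-x')/x^k\rangle>q/2.
$$

By (7), $D_{x'}(x^{k+1})\le D_{x'}(x^k)-q\beta_k/2$ for large $k$. Summing these inequalities, we obtain

$$
\frac q2\sum_{i\ge k}\beta_i\le D_{x'}(x^k)-D_{x'}(x^*).
$$

Since $D_{x'}$ is Lipschitz on $\mathcal B$, the assertion follows. $\square$

## 4 Application in Few-View SPECT

We now verify (15) for the SPECT matrix. Fix a nonnegative attenuation map $\mu\in C_c^\infty(\mathbb R^2)$. In this section, $c$ and $C$ denote positive constants that depend only on $\mu$.

Divide $\Omega=[-\frac12,\frac12]^2$ into $n\times n$ pixels $\Omega_j$. Take the views $\varphi_\nu=\pi\nu/m$, $0\le\nu<m$, and detector bins of width $\Delta$. The system matrix is

$$
a_{(\nu,i),j}=\frac{n^2}{m}\int_{i\Delta}^{(i+1)\Delta}\mathcal R_{\varphi_\nu}1_{\Omega_j}(r)\,dr, \tag{21}
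$$

with the zero rows omitted. Each $H_j$ is an average of $w$, so we may take $\eta=\min_{\xi\in\Omega,\varphi}w(\xi,\varphi)$.

**Theorem 4.1.** *There are $c,C>0$ such that, for all $n\ge2$, $m\ge1$ and $0<\Delta\le c/n$, the matrix (21) satisfies*

$$
\|h\|\le C\sqrt{\frac{\ln n}{m}}\;TV(h)+C\sqrt n\,\|Ah\|_*\qquad\text{for all }h\in\mathbb R^N.
$$

**Corollary 4.2.** *For the matrix (21) with $\Delta\le c/n$, theorem 3.1 applies with $\tau=C\sqrt n$ whenever*

$$
m\ge C\kappa^2s\ln n\ \text{ in case (13)},\qquad m\ge C\kappa^4s\ln n\ \text{ in case (14)}.
$$

*In particular, with exact data and $\beta_k=\beta_0\gamma^k$, $\gamma_0\le\gamma<1$, algorithm 1 recovers every $x^*\in\mathcal B$ with $\sigma_s(x^*)=0$ from every initial image in $\mathcal B$.*

We use three known facts.

- **(F1)** For $\alpha\in\{0,\frac14\}$ and $f$ supported in $\Omega$, we have $\int_0^{2\pi}\|\mathcal R_\varphi f\|_{H^{\alpha+1/2}}^2d\varphi\le C\|f\|_{H^\alpha}^2$. For $w=1$ this is in [20, section II.5]. The general case follows by expanding $w$ in its rapidly convergent Fourier series in $\varphi$.
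- **(F2)** There is a smooth complex function $\chi(r,\varphi)$ such that, for each $\xi$, the function $U(\xi,\varphi)=\chi(\xi\cdot\theta,\varphi)+\ln w(\xi,\varphi)$ has only positive Fourier modes in $\varphi$ [2].
- **(F3)** If $f\in C_c^\infty(\mathbb R^2)$ and $\mathcal R_\varphi f=0$ for all $\varphi$, then $f=0$ [1, 2].

Uniqueness from a limited angular range goes back to Novikov [1], and stability from $180^\circ$ data to Rullgård [21]. We include a proof of the form that we need.

**Lemma 4.3.** *For $f\in L^2(\Omega)$, we have $\|f\|_{L^2}^2\le C\int_0^\pi\|\mathcal R_\varphi f\|_{H^{1/2}}^2\,d\varphi$.*

**Proof.** Denote the integral by $\mathcal N^2$, and put

$$
T_\pm f(\zeta)=\int e^{-i\xi\cdot\zeta}\,w(\xi,\arg(\pm\zeta))\,f(\xi)\,d\xi.
$$

The Fourier transform of $\mathcal R_\varphi f$ at $\omega$ is $T_\pm f(\omega\theta)$ for $\pm\omega>0$. By (F1) and polar coordinates, $\|T_\pm f\|_{L^2}\le C\|f\|_{L^2}$. Likewise, $C\mathcal N$ bounds the norm of $T_+f$ on the upper half-plane and the norm of $T_-f$ on the lower half-plane. Hence $|\langle T_+f,T_-f\rangle|\le C\mathcal N\|f\|_{L^2}$.

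Up to an operator with smooth kernel, $T_-^*T_+$ is a pseudodifferential operator of order zero. Its principal symbol is a positive multiple of $w(\xi,\arg\zeta)\,w(\xi,\arg(-\zeta))>0$. Gårding's inequality therefore gives

$$
\|f\|_{L^2}\le C\mathcal N+C\|f\|_{H^{-1/2}}.
$$

The embedding of $L^2(\Omega)$ in $H^{-1/2}$ is compact. So the last term can be removed once we know that $\mathcal N=0$ implies $f=0$.

Suppose that $\mathcal N=0$. For each integer $k\ge0$, consider the continuous function

$$
\varphi\mapsto e^{ik\varphi}\int r^ke^{\chi(r,\varphi)}\mathcal R_\varphi f(r)\,dr=\int(e^{i\varphi}\xi\cdot\theta)^ke^{U(\xi,\varphi)}f(\xi)\,d\xi.
$$

By (F2) it has no negative Fourier modes. It vanishes on an arc, and hence everywhere. Thus all moments of the compactly supported function $e^\chi\mathcal R_\varphi f$ vanish, and $\mathcal R_\varphi f=0$ for every $\varphi$. Then $T_-^*T_+f=0$, so $f$ is smooth by elliptic regularity. By (F3), $f=0$. $\square$

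**Proof of theorem 4.1.** Let $f=\sum_jh_j1_{\Omega_j}$, so that $\|f\|_{L^2}=\|h\|/n$. Let $\Lambda$ be the total mass of the measure $\mathfrak m=|\nabla f|+|f|\,d\xi$ on $\mathbb R^2$. For a function $q$ supported in $[-1,1]$ and $0\le\delta\le1$, define

$$
\omega_q(v)=\|q(\cdot+v)-q\|_{L^2},\qquad\mathcal E_\delta(q)=\int_\delta^4\omega_q(v)^2\,\frac{dv}{v^2}.
$$

On such functions, $\mathcal E_0(q)$ is equivalent to $\|q\|_{H^{1/2}}^2$. The key point is that $\mathcal E_\delta(\mathcal R_\varphi f)$, as a function of $\varphi$, has variation controlled by $\Lambda^2$.

*Step 1: all views.* Since $f$ is constant on pixels, $\|f(\cdot+\xi)-f\|_{L^2}^2\le C\min(1,n|\xi|)\|f\|_{L^2}^2$. Integration against $|\xi|^{-5/2}d\xi$ gives $\|f\|_{H^{1/4}}^2\le Cn^{1/2}\|f\|_{L^2}^2$. Also, $\omega_q(v)^2\le Cv^{3/2}\|q\|_{H^{3/4}}^2$. By (F1),

$$
\int_0^\pi(\mathcal E_0-\mathcal E_\delta)(\mathcal R_\varphi f)\,d\varphi\le C(n\delta)^{1/2}\|f\|_{L^2}^2.
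$$

Fix $\delta=c_2/n$ with a small constant $c_2$. Lemma 4.3 and (F1) then give

$$
c\|f\|_{L^2}^2\le\int_0^\pi\mathcal E_\delta(\mathcal R_\varphi f)\,d\varphi\le\int_0^\pi\mathcal E_0(\mathcal R_\varphi f)\,d\varphi\le C\|f\|_{L^2}^2. \tag{22}
$$

*Step 2: finitely many views.* If $q$ has bounded variation, then $\omega_q(v)^2=\iint(v-|r-r'|)_+\,dq(r)\,dq(r')$. So, for $0<\rho\le1$,

$$
\mathcal E_\rho(q)=\iint K_\rho(r-r')\,dq(r)\,dq(r'),\qquad K_\rho(r)=\int_\rho^4(v-|r|)_+\,\frac{dv}{v^2}.
$$

The kernel $K_\rho$ is nonnegative and nonincreasing in $|r|$, and $K_\rho(0)=\ln(4/\rho)$.

The derivative of $\mathcal R_\varphi f$ is the image of the measure $\theta\cdot\nabla(wf)$ under the map $\xi\mapsto\xi\cdot\theta$. By the product rule, this measure equals $F(\xi,\varphi)\,d\mathfrak m(\xi)$, where $|F|+|\partial_\varphi F|\le C$. Therefore, for every $\varphi$,

$$
\mathcal E_\rho(\mathcal R_\varphi f)=\iint K_\rho\big((\xi-\xi')\cdot\theta\big)F(\xi,\varphi)F(\xi',\varphi)\,d\mathfrak m(\xi)\,d\mathfrak m(\xi').
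$$

The function $\varphi\mapsto|(\xi-\xi')\cdot\theta|$ has at most three intervals of monotonicity in $[0,\pi]$. Hence the integrand has variation at most $C\ln(4/\rho)$ in $\varphi$, uniformly in $\xi$ and $\xi'$. The error of a Riemann sum is at most the mesh size times the variation. With $q_\nu=\mathcal R_{\varphi_\nu}f$, we conclude that

$$
\Big|\frac\pi m\sum_\nu\mathcal E_\rho(q_\nu)-\int_0^\pi\mathcal E_\rho(\mathcal R_\varphi f)\,d\varphi\Big|\le\frac{C\ln(4/\rho)}{m}\Lambda^2. \tag{23}
$$

*Step 3: detector bins.* Let $\bar q$ be obtained by averaging $q$ over each bin, and let $\Delta\le\rho\le1$. For $0\le v\le\rho$ we have $\omega_q(v)\le\omega_q(v')+\omega_q(v'+v)$. Squaring and averaging over $v'\in[\rho,2\rho]$ gives $\omega_q(v)^2\le36\rho\,\mathcal E_\rho(q)$. Hence

$$
\|q-\bar q\|_{L^2}^2\le\frac1\Delta\int_0^\Delta\omega_q(v)^2\,dv\le36\rho\,\mathcal E_\rho(q).
$$

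Since $\mathcal E_\delta(q)\le4\|q\|_{L^2}^2/\delta$, it follows that

$$
\mathcal E_\delta(q)\le\frac4\delta\|\bar q\|_{L^2}^2+\frac{144\rho}{\delta}\mathcal E_\rho(q).
$$

Put $\rho=c_3\delta$ with $0<c_3\le1$. Apply this inequality to each $q_\nu$ and average over $\nu$. Using (23) at the two scales $\delta$ and $\rho$, and then (22), we obtain

$$
c\|f\|_{L^2}^2\le\frac{Cn}{m}\sum_\nu\|\bar q_\nu\|_{L^2}^2+Cc_3\|f\|_{L^2}^2+\frac{C\ln(4/\rho)}{m}\Lambda^2,
$$

with $c$ and $C$ independent of $c_3$. Fix $c_3$ so small that the middle term can be absorbed. The condition on the bins is then $\Delta\le c_2c_3/n$, and $\ln(4/\rho)\le C\ln n$.

The row sums of (21) are at most $\sqrt2\,n^2\Delta/m$. Hence $m^{-1}\sum_\nu\|\bar q_\nu\|_{L^2}^2\le\sqrt2\,n^{-2}\|Ah\|_*^2$, and

$$
\|h\|^2\le Cn\|Ah\|_*^2+\frac{C\ln n}{m}(n\Lambda)^2. \tag{24}
$$

*Step 4: the bound for $\Lambda$.* The variation of $f$ in the interior of $\Omega$ is at most $\sqrt2\,TV(h)/n$. Let $f_0$ be the mean of $f$ on $\Omega$. The Poincaré and trace inequalities give

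$$
\|f-f_0\|_{L^1(\Omega)}\le C\,TV(h)/n,\qquad\Lambda\le C\big(TV(h)/n+|f_0|\big).
$$

Moreover, $|\sum_jH_jh_j|=|\sum_i(Ah)_i|\le n\|Ah\|_*$, because $\sum_iW_i\le n^2$. Consequently,

$$
\eta|f_0|\le\|Ah\|_*/n+\|f-f_0\|_{L^1(\Omega)}.
$$

Thus $n\Lambda\le C(TV(h)+\|Ah\|_*)$. Inserting this into (24), and using $\ln n/m\le n$, completes the proof. $\square$

Corollary 4.2 follows, since (15) holds with $t=cm/\ln n$.

**Remark 4.4.** For $\Delta=c/n$ there are $O(mn)$ measurements, so the system is strongly underdetermined when $m\ll n$. For instance, an image of fixed contrast with a fixed number of Haar coefficients is recovered from $O(n\ln n)$ measurements, although it has $n^2$ pixels. The classic EM algorithm cannot do this from every initial image, because each positive solution of $Ax=b$ is one of its fixed points.

## 5 Conclusions and Discussions

In this paper, we proved that summable perturbations of the EM iteration can solve the constrained problem (3) exactly. This holds for exact data from sparse images with a known positive range, and for every matrix with a width property of sufficiently high order. In this setting the limit is independent of the initial image, and its objective value is at most that of the classic EM limit. For noisy data, a threshold on the step length is a stable stopping rule. The width property holds for $180^\circ$ SPECT with smooth attenuation and narrow bins.

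Several questions remain. We have not treated the adaptive step lengths of [7], hard thresholding, or soft thresholding without the weights in (14). Pixels of zero activity are excluded by the assumption $l>0$. The factor $\kappa^2$ is optimal over all matrices with a given width property, but we do not know whether it is needed for the SPECT matrix, or whether $\kappa^4$ is needed for Haar thresholding.

Finally, the constants are not optimized, and the TV result gives $m\ll n$ only if the edges occupy far fewer than $n/\ln n$ pixels. Exact recovery of long curved edges from few views would require a condition that uses the geometry of the edges as well as their number.

## References

[1] R. G. Novikov, "An inversion formula for the attenuated X-ray transformation," *Ark. Mat.*, vol. 40, 2002.

[2] F. Natterer, "Inversion of the attenuated Radon transform," *Inverse Problems*, vol. 17, 2001.

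[3] L. A. Shepp and Y. Vardi, "Maximum likelihood reconstruction for emission tomography," *IEEE Trans. Med. Imaging*, vol. 1, 1982.

[4] Y. Vardi, L. A. Shepp, and L. Kaufman, "A statistical model for positron emission tomography," *J. Amer. Statist. Assoc.*, vol. 80, 1985.

[5] D. Butnariu, R. Davidi, G. T. Herman, and I. G. Kazantsev, "Stable convergence behavior under summable perturbations of a class of projection methods for convex feasibility and optimization problems," *IEEE J. Sel. Topics Signal Process.*, vol. 1, 2007.

[6] Y. Censor, R. Davidi, and G. T. Herman, "Perturbation resilience and superiorization of iterative algorithms," *Inverse Problems*, vol. 26, 2010.

[7] S. Luo and T. Zhou, "Superiorization of EM algorithm and its application in single-photon emission computed tomography (SPECT)," arXiv:1209.6116.

[8] W. Jin, Y. Censor, and M. Jiang, "Bounded perturbation resilience of projected scaled gradient methods," arXiv:1507.07302.

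[9] E. S. Helou, M. V. W. Zibetti, and E. X. Miqueles, "Superiorization of incremental optimization algorithms for statistical tomographic image reconstruction," arXiv:1608.04952.

[10] Y. Censor and E. Levy, "An analysis of the superiorization method via the principle of concentration of measure," arXiv:1909.00398.

[11] K. Barshad, Y. Censor, W. Moursi, T. Weames, and H. Wolkowicz, "A necessary condition for the guarantee of the superiorization method," arXiv:2502.03867.

[12] D. Needell and R. Ward, "Stable image reconstruction using total variation minimization," *SIAM J. Imaging Sci.*, vol. 6, 2013.

[13] A. Maleki, "Coherence analysis of iterative thresholding algorithms," in *Proc. 47th Allerton Conference*, 2009.

[14] G. S. Alberti, A. Felisi, M. Santacesaria, and S. I. Trapasso, "Compressed sensing for inverse problems and the sample complexity of the sparse Radon transform," arXiv:2302.03577.

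[15] E. Resmerita, H. W. Engl, and A. N. Iusem, "The expectation-maximization algorithm for ill-posed integral equations: a convergence analysis," *Inverse Problems*, vol. 23, 2007.

[16] J.-L. Goffin, "On convergence rates of subgradient optimization methods," *Math. Programming*, vol. 13, 1977.

[17] R. D. Nowak and E. D. Kolaczyk, "A statistical multiscale framework for Poisson inverse problems," *IEEE Trans. Inform. Theory*, vol. 46, 2000.

[18] B. S. Kashin and V. N. Temlyakov, "A remark on compressed sensing," *Math. Notes*, vol. 82, 2007.

[19] Ph. Bénilan and M. G. Crandall, "Completely accretive operators," in *Semigroup Theory and Evolution Equations*, Dekker, 1991.

[20] F. Natterer, *The Mathematics of Computerized Tomography*. Wiley and Teubner, 1986.

[21] H. Rullgård, "Stability of the inverse problem for the attenuated Radon transform with 180° data," *Inverse Problems*, vol. 20, 2004.
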